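# The Exact Margin Rate of Variance-Reduced Steepest Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Tang and Zou (2026) proved that mini-batch steepest descent with variance reduction maximizes the margin on separable data, at rate $\widetilde O(T^{-1/2})$, in every entry-wise and Schatten $p$-norm. We determine the optimal rate of their algorithm for all $2<p\le\infty$. With $n$ samples, $m\ge2$ mini-batches per epoch, the exponential loss, and momentum with memory of at most one epoch, the worst-case margin gap is
$$\Theta\big((m\log n/T)^{p/(2p-1)}\big).$$
The exponent of $T$ is the same for cross-entropy and for every fixed momentum. The lower bound covers all decreasing step sizes that tend to zero and are not summable. Hence $T^{-1/2}$ is optimal for variance-reduced SignSGD, Signum and Muon. For $2<p<\infty$ the rate is faster than previously known, yet polynomially slower than that of full-batch steepest descent. For entry-wise norms, one three-dimensional dataset separates the two methods for every $p\in(1,\infty)\setminus\{2\}$.

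## 1 Introduction

Sign descent, normalized gradient descent and Muon each take a step of prescribed length in the steepest direction of some norm. On separable data, their full-batch versions maximize the margin in that norm (Gunasekar et al., 2018; Nacson et al., 2019; Fan et al., 2025).

Li et al. (2026) showed that mini-batching can destroy this property, and that an SVRG estimator restores it for every batch size and every momentum $\beta$. Their best bound on the margin gap after $T$ steps is
$$O\!\left(\frac{m^{5/2}}{1-\beta}\cdot\frac{n+\log T}{\sqrt T}\right).\tag{1}$$
It has the same exponent of $T$ as their full-batch bound, and it comes with no lower bound. It is therefore unclear whether variance reduction is really slower, and by how much.

We show that it can lose in the exponent. The usual argument for SVRG is that its noise vanishes near a minimizer, but separable problems have no minimizer. Even along the max-margin direction, each sample gradient shrinks by a relative amount proportional to the distance traveled since the snapshot. The mini-batch correction measures this shrinkage with noise. A non-Euclidean steepest descent map turns the noise into a systematic error on weak features.

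We prove four results.

- **An upper bound.** For $p\ge2$ we improve the exponent in (1) to $p/(2p-1)$. Batch size and momentum enter only through the sum $m+1/(1-\beta)$.
- **A matching lower bound.** For $2<p\le\infty$, no admissible schedule does better, even with two batches per epoch, four classes and four features.
- **A separation from full batch.** Full-batch descent attains the larger exponent $p/(2p-2)$ for $2<p<\infty$. For entry-wise norms with $p\notin\{1,2,\infty\}$, we also give a fixed dataset on which it has gap $O(1/T)$, while variance reduction has gap $\Omega(T^{-4/5})$.
- **The Euclidean exception.** As $p\downarrow2$ the optimal exponent tends to $2/3$, but at $p=2$ variance reduction attains $\widetilde O(1/T)$.

**Notations.** The norm $\|\cdot\|$ is an entry-wise or Schatten $p$-norm, $\|\cdot\|_*$ is its dual, and $1/p+1/q=1$. The Euclidean norm of a vector is $|\cdot|$, and $\mathbf e_i$ are the standard basis vectors. At $p=\infty$ we read $p/(2p-1)$ as $1/2$. Unless stated otherwise, the constants $c,C>0$ depend only on $p$ and on a lower bound for the margin, and may change between lines.

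## 2 Related Work

**Margin rates of steepest descent.** Nacson et al. (2019) proved the rate $\widetilde O(T^{-1/2})$ for general norms, and Fan et al. (2025) extended it to multi-class problems and Muon. Ji and Telgarsky (2021) obtained $O(\log n/T)$ in the Euclidean norm. We borrow their use of a smoothed margin, and their device of duplicating a sample to force a factor $\log n$. Wang et al. (2023) obtained $O(\log n/T)$ for strongly convex squared norms, which covers $1<p\le2$, and faster rates for accelerated algorithms. Yang et al. (2026) treat normalized mirror descent with momentum. These results all use full gradients.

**Stochasticity and variance reduction.** Baek et al. (2025) and Li et al. (2026) prove approximate margin maximization for mini-batch momentum methods. Kim et al. (2026) extend that analysis to further norms. Baek et al. also show that a bounded reweighting of the samples preserves the Euclidean bias, an idea that reappears in Section 4.4. That sign operations bias noisy gradients is well known (Karimireddy et al., 2019). SVRG is due to Johnson and Zhang (2013). For steepest descent with SVRG, we know of no margin bound better than (1) and no earlier lower bound.

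## 3 Preliminaries

**Problem Setup.** The data are $(x_i,y_i)\in\mathbb R^d\times[k]$ for $i\in[n]$, and every class is represented. A *pair* $a=(i,y')$ consists of a sample and a class $y'\ne y_i$. Put $Z_a=(\mathbf e_{y_i}-\mathbf e_{y'})x_i^\top$. The loss is $\mathcal L=\frac1n\sum_i\ell_i$, where $\ell_i$ is the exponential loss or the cross-entropy loss:
$$\ell_i(W)=\sum_{y'\neq y_i}e^{-\langle Z_{(i,y')},W\rangle}\qquad\text{or}\qquad \ell_i(W)=\log\Big(1+\sum_{y'\neq y_i}e^{-\langle Z_{(i,y')},W\rangle}\Big).$$
Define
$$\operatorname{mar}(W)=\min_a\langle Z_a,W\rangle,\qquad \gamma=\max_{\|W\|\le1}\operatorname{mar}(W),\qquad \operatorname{gap}(W)=\gamma-\frac{\operatorname{mar}(W)}{\|W\|},$$
with $\operatorname{gap}(0)=\gamma$.

### 3.1 Optimization Algorithms

We study the variance-reduced algorithm of Li et al. (2026), written with negative gradients. Epoch $j$ consists of the steps $jm\le t<(j+1)m$. It uses a fresh uniformly random partition of the data into batches $\mathcal B_t$ of size $b=n/m$, and the snapshot $\widetilde W_j=W_{jm}$. Starting from $W_0=M_{-1}=0$,
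$$
\begin{aligned}
V_t&=-\nabla\mathcal L_{\mathcal B_t}(W_t)+\nabla\mathcal L_{\mathcal B_t}(\widetilde W_j)-\nabla\mathcal L(\widetilde W_j),\\
M_t&=\beta M_{t-1}+(1-\beta)V_t,\\
W_{t+1}&=W_t+\eta_t\Delta_t,\qquad \Delta_t=\phi(M_t).
\end{aligned}
$$
Here $\beta\in[0,1)$, and $\phi(X)$ maximizes $\langle X,\cdot\rangle$ on the unit ball, with $\phi(0)=0$. At $p=\infty$ we use the entry-wise sign or the polar factor of the compact SVD. The case $m=1$, $\beta=0$ is full-batch descent. We write
$$\tau=\frac1{1-\beta},\qquad \kappa=m+\tau .$$

**Assumption 3.1.** The data satisfy $\|x_i\|_1\le1$ and $\gamma>0$.

**Assumption 3.2.** The step sizes are positive and non-increasing. They may depend on the horizon $T$.

The *length* of a set of steps is the sum of their step sizes. Let $S_t=\sum_{s<t}\eta_s$ and $S=S_T$. Let $B(u)$ be the length of the steps $t<T$ with $\eta_t>u$. For a given value $B$, define the start-up cost
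$$\Lambda=\log n+B\quad\text{(exponential loss)},\qquad \Lambda=n(\log k+B)\quad\text{(cross-entropy)}.$$
We write $\Lambda_0$ for its value at $B=0$. Both assumptions are in force throughout.

## 4 Main Results

### 4.1 Upper Bound with Variance Reduction

We begin with a guarantee that holds for every order of the batches. It is proved in Appendix B.

**Theorem 4.1 (Margin Convergence).** Let $1\le p\le\infty$ and $1\le r\le\min\{p,q\}$. There are constants $c,C$ such that, with $B=B(c/\kappa)$,
$$\operatorname{gap}(W_T)\le C\,\frac{\Lambda+\kappa^r\sum_{t<T}\eta_t^{1+r}}{S}.$$

The proof compares the margin gained in an epoch with the norm of the epoch's displacement. Noise reduces both quantities, and the two reductions agree to first order.

**Corollary 4.2.** If $T\ge C\kappa\Lambda_0$, the constant step $\eta=(\Lambda_0/(\kappa^rT))^{1/(1+r)}$ gives
$$\operatorname{gap}(W_T)\le C(\kappa\Lambda_0/T)^{r/(1+r)}.$$
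For $p\ge2$ and $r=q$, the exponent is $p/(2p-1)$.

For a direct comparison with (1), take cross-entropy, $r=1$ and $\eta_t=(t+1)^{-1/2}$. Then $B=O(\kappa)$, and the gap is $O(\kappa(n\log k+\log T)/\sqrt T)$. The product $m^{5/2}\tau$ becomes the sum $m+\tau$.

### 4.2 A Matching Lower Bound

We next show that these rates cannot be improved when $p>2$. The proof is in Appendix C.

Call a schedule *admissible* at horizon $T$ if
$$S\ge C_p\Lambda^2,\qquad\text{where $\Lambda$ is computed with $k=4$ and }B=B\big(c_p/(m\kappa)\big).$$
The constants $c_p,C_p$ depend only on $p$ and are fixed in the proof. Every schedule with $\eta_t\to0$ and $\sum_t\eta_t=\infty$ is admissible for all large $T$. This includes every schedule allowed by Li et al. The constant steps of Corollary 4.2 are also admissible for large $T$.

**Theorem 4.3 (Lower Bound).** Let $2<p\le\infty$, with either family of norms and either loss. Let $n\ge n_0(p)$, $m\ge2$ and $\beta\in[0,1)$. For every admissible schedule there is a dataset with $n$ samples, $k,d\le4$ and $\gamma\ge1/6$ such that, with probability at least $c$,
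$$\operatorname{gap}(W_T)\ge c\left(\frac m\kappa\cdot\frac{m\log n}{T}\right)^{p/(2p-1)}.$$

The proof uses two datasets. An imbalanced one forces a gap of order $\log n/S$, so the steps cannot be too short. The other has a weak feature whose size is just below the SVRG noise. A typical update gives this feature at most its optimal weight, up to a factor close to one, and a constant fraction of the updates give it noticeably less. This forces a gap of order $(m^2S/(\kappa T))^q$, so the steps cannot be too long.

**Corollary 4.4 (Exact Rate).** Let $2<p\le\infty$, $n\ge n_0(p)$, $m\ge2$ and $\tau\le m$. For the exponential loss and all large $T$,
$$\inf_{\text{admissible schedules}}\ \ \sup_{\text{data with }\gamma\ge1/6}\mathbb E\operatorname{gap}(W_T)=\Theta\!\left(\Big(\frac{m\log n}T\Big)^{p/(2p-1)}\right),$$
with constants depending only on $p$. For either loss and any $\beta$, the same quantity is $\Theta(T^{-p/(2p-1)})$, with constants depending also on $n$ and $\beta$.

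This follows from Corollary 4.2 and Theorem 4.3. For sign and spectral updates, the first rate is $\sqrt{m\log n/T}$.

### 4.3 Separation from Full-Batch Descent

When $\beta=0$, deleting the mini-batch correction from $V_t$ turns each epoch into one full-batch step. We now show that this deletion improves the rate. The proofs are in Appendix D.

**Proposition 4.5 (Full-Batch Rate).** Let $m=1$, $\beta=0$ and $\eta_t=\eta\le c$. For $2<p<\infty$,
$$\operatorname{gap}(W_T)\le C\Big(\frac{\Lambda_0}{\eta T}+\eta^{p/(p-2)}\Big).$$
For $1<p\le2$, the bound holds without its second term.

The case $p\le2$ is essentially due to Wang et al. (2023). For $2<p<\infty$, tuning $\eta$ gives gap $O(E^{-p/(2p-2)})$ after $E$ passes over the data. Variance reduction has worst-case gap $\Omega(E^{-p/(2p-1)})$ after $E$ epochs.

The dataset in Theorem 4.3 depends on the horizon. A separation also holds on one fixed dataset, and it extends to $p<2$.

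**Theorem 4.6 (Separation on a Fixed Dataset).** Use the entry-wise $p$-norm with $p\in(1,\infty)\setminus\{2\}$, and let $n\ge n_0(p)$. Take $n-1$ copies of $(1,3,1)/5$ with label 1, and one copy of $-(1,1,3)/5$ with label 2. Full-batch descent with any sufficiently small constant step has gap $O(1/T)$. For every $m\ge2$, every $\beta$ and every admissible schedule, variance reduction has
$$\mathbb E\operatorname{gap}(W_T)\ge c'\,T^{-4/5},\qquad c'=c'(p,n,\beta,B)>0 .$$

### 4.4 The Euclidean Case

Neither lower bound extends to $p=2$. There $\phi$ only rescales its argument, so small noise merely reweights the samples. Appendix E proves the following.

**Proposition 4.7.** For $p=2$, $T\ge2$ and a constant step $\eta\le c/(m\kappa)$, every order of the batches satisfies
$$\operatorname{gap}(W_T)\le \frac{C\Lambda_0\log T}{\eta T}.$$

## 5 Conclusions and Limitations

Variance reduction recovers the maximum margin, but in general it does not recover the full-batch rate. For $2<p\le\infty$ its exact exponent is $p/(2p-1)$. The exponent $1/2$ of Li et al. is thus optimal for sign and spectral updates, and improvable for every $1<p<\infty$.

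**Limitations.** We do not determine the exponent for $p<2$. For cross-entropy, the upper bound contains $n$ where the lower bound contains $\log n$. When the momentum remembers many epochs, the two bounds differ by a power of $\tau/m$, so tuning $\beta\to1$ with the horizon might give a better rate. The lower bounds do not cover schedules dominated by large steps. We treat the margin as a constant throughout.

## Appendix A. Technical Lemmas

We use two published facts.

**Fact 1** (Ball et al., 1994). For $1<s<\infty$, the entry-wise and Schatten $s$-norms have modulus of smoothness of power type $s'=\min\{s,2\}$. That is, such a norm $N$ satisfies, for $X\neq0$,
$$N(X+Y)\le N(X)+\langle\nabla N(X),Y\rangle+C_s\,N(X)^{1-s'}N(Y)^{s'}.$$

**Fact 2** (Heinävaara, 2025, Corollary 1.5 of the arXiv version). For $p<\infty$, the real span of any two matrices, with the Schatten $p$-norm, is linearly isometric to a subspace of some $L_p$ space.

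### A.1 Weights and a smoothed margin

Write $-\nabla\mathcal L=\frac1n\sum_aw_aZ_a$. Here $w_a=e^{-\langle Z_a,W\rangle}$ for the exponential loss, and $w_{(i,y')}$ is the softmax probability of $y'$ for cross-entropy. Put
$$G=\frac1n\sum_aw_a,\qquad \lambda_a=\frac{w_a}{nG},\qquad g=\sum_a\lambda_aZ_a .$$
Let $\varpi=0$ for the exponential loss and $\varpi=\min\{1,nG\}$ for cross-entropy.

Each of our norms lies between the entry-wise $\infty$-norm and the entry-wise $1$-norm. Hence every convex combination of the $Z_a$ has dual norm in $[\gamma,2]$, and $0\le\operatorname{gap}\le4$.

**Lemma A.1.**

1. We have $|\log(w_a(W+D)/w_a(W))|\le2\|D\|$. For $\|D\|\le1$, this logarithm equals $-\langle Z_a,D\rangle+O(\varpi(W)\|D\|)$.
2. There is a function $\Psi\le\operatorname{mar}$ with $\Psi(0)\ge-3\Lambda_0$, $nG\le e^{-\Psi}$ and $\nabla\Psi=\mu g$. Here $\mu=1$ for the exponential loss, and $1+nG\le\mu\le1+2n$ for cross-entropy.

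*Proof.* The first bound follows from $\|Dx_i\|_\infty\le\|D\|$. For cross-entropy, $\log w_a=-\langle Z_a,W\rangle-\ell_i$ and $\|\nabla\ell_i\|_*\le2\varpi$. This gives the second claim of part 1.

For the exponential loss, take $\Psi=-\log(n\mathcal L)$. For cross-entropy, take $\Psi=-\log(n\mathcal L)-2n\mathcal L$, so that $\mu=G/\mathcal L+2nG$. The total weight of sample $i$ is $s_i=1-e^{-\ell_i}$, and
$$\ell_i\ge s_i\ge\ell_i(1-s_i)\ge\ell_i(1-nG).$$
Thus $1-nG\le G/\mathcal L\le1$, which gives the bounds on $\mu$ and $nG$. Finally, $e^{-\operatorname{mar}}\le e^{n\mathcal L}-1\le n\mathcal Le^{n\mathcal L}$. ∎

### A.2 The signal tracks the snapshot

Let $h_j$ be the length of epoch $j$, and let $G_j,g_j$ be the values of $G,g$ at $\widetilde W_j$. For $t$ in epoch $j$, put $X_t=M_t/G_j$. Let $\vartheta=m/\kappa$.

**Lemma A.2.** There are absolute constants $c_0,C$ with the following property. Let $0<\varepsilon\le1/8$ and $B=B(c_0\varepsilon/\kappa)$. There is a set of complete epochs, called *regular* and independent of the data and the shuffling, such that:

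1. The remaining steps have length at most $C(1+B)$. Those after the first regular epoch have length at most $\varepsilon$.
2. In a regular epoch $j$, the step sizes differ by a factor of at most 2. Moreover $X_t=\sum_a\lambda^t_aZ_a$, and there is $\xi_j\in[h_j,\varepsilon]$ such that, for every $a$,
$$\frac1m\sum_{t\text{ in epoch }j}\left|\frac{\lambda_a^t}{\lambda_a(\widetilde W_j)}-1\right|\le\xi_j .$$
3. For $1\le r\le2$, $\ \sum_{j\text{ regular}}h_j\xi_j^r\le C\big(1+\kappa^r\sum_{t<T}\eta_t^{1+r}\big)$.

*Proof.* For a step $s$ in epoch $j'\le j$, we have $V_s=\frac1n\sum_av_{s,a}Z_a$, where for $a=(i,y')$
$$v_{s,a}=w_a(\widetilde W_{j'})+m\,\mathbf 1[i\in\mathcal B_s]\big(w_a(W_s)-w_a(\widetilde W_{j'})\big).$$
Put $H_{j'}=h_{j'}+\dots+h_j$. Each sample lies in exactly one batch per epoch, so Lemma A.1 gives
$$\sum_{s\text{ in epoch }j'}\left|\frac{v_{s,a}}{w_a(\widetilde W_j)}-1\right|\le m(e^{2H_{j'}}-1)(1+e^{2H_{j'}})=m(e^{4H_{j'}}-1).$$

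Define $\lambda_a^t=\sum_{s\le t}(1-\beta)\beta^{t-s}v_{s,a}/(nG_j)$. Summed over $t$ in epoch $j$, the coefficient of step $s$ is at most
$$(1-\beta^m)\beta^{m(j-j'-1)_+}\le6\vartheta e^{-\vartheta(j-j')}.$$
The average in part 2 is therefore at most
$$6\vartheta\sum_{j'\le j}e^{-\vartheta(j-j')}(e^{4H_{j'}}-1)+e^{-\vartheta j},\tag{2}$$
where the last term accounts for $M_{-1}=0$.

Put $u=c_0\varepsilon\le1/8$ and $j_0=\lceil2(1+B)/(u\vartheta)\rceil$, and let $j\ge j_0$. At most $B\kappa/u$ steps exceed $u/\kappa$, so $u_j:=\kappa\eta_{\lfloor jm/2\rfloor}\le u$. We split the sum in (2).

- For $j'\ge j/2$, we have $H_{j'}\le u_j\vartheta(j-j'+1)$. These terms total at most $Cu_j$.
- For $j'<j/2$, we have $H_{j'}\le B+u\vartheta(j-j'+1)$. These terms total at most $Ce^{4B-\vartheta j/4}$.

Since $\vartheta j_0/4\ge4B+1/(2u)$, expression (2) is at most
$$\xi_j:=C\big(u_j+ue^{-\vartheta(j-j_0)/4}\big).$$
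This lies in $[h_j,\varepsilon]$ when $c_0$ is small.

Call a complete epoch $j\ge j_0$ regular if its last step size is at least half its first. The first $j_0$ epochs have length at most $B+u\vartheta j_0\le C(1+B)$. The later irregular epochs, including an incomplete one, have length at most $3u$ by a geometric series. This proves parts 1 and 2.

Part 3 follows from $h_j\le\vartheta u_j$ and
$$\sum_{j\text{ regular}}m\,\eta_{\lfloor jm/2\rfloor}^{1+r}\le\sum_{t<T}\eta_{\lfloor t/2\rfloor}^{1+r}\le2\sum_{t<T}\eta_t^{1+r}.\qquad∎$$

### A.3 Averaging noisy steepest directions

The next lemma assumes only a first moment. This matters because a single SVRG error can be $m$ times larger than the epoch average.

**Lemma A.3.** Let $\|g\|_*\in[\gamma,2]$, and let $\pi_t$ be probability weights with $\sum_t\pi_t\|X_t-g\|_*\le\xi$, where $0<\xi\le1$. Then $\bar\Delta=\sum_t\pi_t\phi(X_t)$ satisfies
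$$\langle g,\bar\Delta\rangle\ge\|g\|_*-2\xi,\qquad \langle g,\bar\Delta\rangle\ge\|g\|_*\|\bar\Delta\|-C\xi^{\min\{p,q\}}.$$

*Proof.* Put $U=\phi(g)$, $Y_t=\phi(X_t)-U$ and $d_t=\|X_t-g\|_*$. Since $\langle X_t,Y_t\rangle\ge0$,
$$-\langle g,Y_t\rangle\le d_t\|Y_t\|\le2d_t.\tag{3}$$
This gives the first claim, and the second for $p\in\{1,\infty\}$.

Let $1<p<\infty$ and $q'=\min\{q,2\}$. For any $Y$ with $\|Y\|_*=d_t$, Fact 1 at $g$ gives
$$\langle Y_t,Y\rangle\le\|X_t+Y\|_*-\langle U,X_t+Y\rangle\le Cd_t^{q'}.$$
Hence $\|Y_t\|\le Cd_t^{q'-1}$. Put $\hat g=g/\|g\|_*$ and $\bar Y=\sum_t\pi_tY_t$. We must bound $\|U+\bar Y\|-1-\langle\hat g,\bar Y\rangle$.

If $p\le2$, then $\|\bar Y\|\le C\xi$, and Fact 1 at $U$ gives the bound $C\xi^p$.

If $p>2$, the quantity is at most $\Phi(\bar Y)$, where
$$\Phi(Y)=\tfrac1p\big(\|U+Y\|^p-1\big)-\langle\hat g,Y\rangle$$
is convex and $\Phi(0)=0$. By (3), $\Phi(Y_t)\le Cd_t^q$. We also have
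$$\Phi(sY)\le Cs^2\Phi(Y)\qquad(0\le s\le2).$$
In $L_p$, this holds because $|x+y|^p-|x|^p-p|x|^{p-2}xy$ is comparable to $|x|^{p-2}y^2+|y|^p$. The inequality involves only the norm on the span of $U$ and $Y$, so Fact 2 transfers it to Schatten norms.

Take $s_t=2\xi/(d_t+\xi)$. Then $\sum_t\pi_t/s_t\le1$, and convexity gives
$$\Phi(\bar Y)\le\sum_t\frac{\pi_t}{s_t}\Phi(s_tY_t)\le C\max_t\,\xi^2(d_t+\xi)^{q-2}\le C\xi^q.\qquad∎$$

## Appendix B. Proof in Section 4.1

Apply Lemma A.2 with a small constant $\varepsilon$. Fix a regular epoch, and put $D_j=\widetilde W_{j+1}-\widetilde W_j$ and $\pi_t=\eta_t/h_j\le2/m$. Then $\sum_t\pi_t\|X_t-g_j\|_*\le4\xi_j$.

At each point $W$ of the segment from $\widetilde W_j$ to $\widetilde W_{j+1}$, Lemma A.1 gives $\|g(W)-g_j\|_*\le Ch_j\le C\xi_j$. Lemma A.3, applied to $g(W)$, yields
$$\langle g(W),D_j\rangle\ge\max\big\{h_j(\|g_j\|_*-C\xi_j),\ \gamma\|D_j\|-Ch_j\xi_j^r\big\}.$$
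The first entry is at least $\gamma h_j/2>0$. Since $\mu\ge1$, integration along the segment gives
$$\Psi(\widetilde W_{j+1})-\Psi(\widetilde W_j)\ge\max\big\{h_j(\|g_j\|_*-C\xi_j),\ \gamma\|D_j\|-Ch_j\xi_j^r\big\}.\tag{4}$$

Any set of steps of length $C(1+B)$ changes $\Psi$ and $\|W\|$ by at most $C\Lambda$. Summing the first entry of (4) gives
$$\Psi(W_t)\ge\gamma S_t/2-C\Lambda\qquad(t\le T).\tag{5}$$
Summing the second entry, and using the triangle inequality and Lemma A.2(3), gives
$$\operatorname{mar}(W_T)\ge\gamma\|W_T\|-C\Big(\Lambda+\kappa^r\sum_{t<T}\eta_t^{1+r}\Big).$$

If $S$ exceeds a large multiple of $\Lambda$, then (5) gives $\|W_T\|\ge S/4$, and Theorem 4.1 follows by division. Otherwise it follows from $\operatorname{gap}\le4$. In Corollary 4.2 the step is at most $c/\kappa$, so $B=0$ and the bound follows by substitution. ∎

## Appendix C. Proof in Section 4.2

Fix a small $\varepsilon=\varepsilon(p)$, and apply Lemma A.2 with $\varepsilon/m$ in place of $\varepsilon$. This sets $c_p=c_0\varepsilon$. At every step of a regular epoch we then have
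$$1-\varepsilon\le\lambda_a^t/\lambda_a(\widetilde W_j)\le1+\varepsilon.\tag{6}$$
Inequalities (4) and (5) remain valid. Below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, at a rate depending only on $p$. The constants $c,C$ do not depend on $\varepsilon$. The admissibility constant $C_p$ is chosen last.

### C.1 Short steps fail on an imbalanced dataset

**Lemma C.1.** Let $k=2$. Suppose that $n-1$ samples have $Z_a=Z_+$, that one has $Z_a=Z_-$, and that $\gamma=\|(Z_++Z_-)/2\|_*$. Suppose also that $\langle Z_+-Z_-,\phi(X)\rangle\ge c$ for all $X$ in the span of $Z_\pm$ within distance $c$ of $Z_+$. Then, for $n\ge n_0$ and every admissible schedule,
$$\operatorname{gap}(W_T)\ge\frac{\log n}{8S}.$$

*Proof.* Let $y_t=\langle Z_+-Z_-,W_t\rangle$. Suppose $y_{jm}\le\frac12\log n$ in a regular epoch. For either loss, the single sample then has snapshot weight $\lambda_a\le\sqrt n/(n-1)$. By (6), every $X_t$ in the epoch is close to $Z_+$, so $y$ increases by at least $ch_j$.

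If this happens in all regular epochs, then $y_T\ge cS-C(1+B)\ge\log n$. Otherwise, consider the last regular epoch that starts above $\frac12\log n$. From its start onward, $y$ can decrease only on steps of length at most $2\varepsilon$, so $y_T\ge\frac12\log n-1$.

In both cases $y_T\ge\frac14\log n$. The claim follows from $\operatorname{mar}(W_T)\le\gamma\|W_T\|-y_T/2$ and $\|W_T\|\le S$. ∎

For both families of norms, the hypotheses hold with $Z_\pm=(\mathbf e_1-\mathbf e_2)(1,\pm1)/2$, and $\gamma\ge1/2$. The samples are $(1,1)/2$ with label 1 and $(-1,1)/2$ with label 2.

For a small constant $c_1$, put
$$\delta=c_1\vartheta mS/T.$$
Admissibility gives $S\ge2B$. Hence $S/T\le2c_p/(m\kappa)$ and $\delta\le\varepsilon$. Moreover,
$$\max\{\log n/S,\ \delta^q\}\ge(\delta\log n/S)^{q/(q+1)}=(c_1\vartheta m\log n/T)^{p/(2p-1)}.$$
If $\delta^q\le\log n/S$, Lemma C.1 proves Theorem 4.3. We may therefore assume $\delta^q\ge1/S$. It remains to construct a dataset with gap at least $c\delta^q$ with probability at least $c$.

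### C.2 Data construction

Index four classes by $\theta\in\{\pm1\}^2$, and let $\sigma=1/20$. Define
$$l=\max\{1,\lfloor\min\{\tau,m\}/8\rfloor\},\qquad H=8\lceil m/(128\,l)\rceil.$$
For $n\ge128$,
$$l\le m/2,\quad H\le n/8,\quad \tfrac1{16}\le Hl/m\le5,\quad l/\tau\ge\vartheta/16,\quad \beta^{l-1}\ge\tfrac78.\tag{7}$$

There are eight types of *hard* samples, with $H/8$ copies each:
$$y=\theta,\qquad x=\tfrac14\big(\theta_1,\ \theta_2,\ \delta\theta_1\theta_2\pm\sigma,\ \delta\theta_1\theta_2\mp\sigma\big).$$
The other $n-H$ samples are *easy*. They have $y=\theta$ and $x=\frac12(\theta_1,\theta_2,0,0)$, with at least $n/5$ copies for each $\theta$. A pair is *active* if its sample is hard and its two classes differ in exactly one coordinate.

Let $\chi_1,\chi_2,\chi_3\in\mathbb R^4$ have entries $\theta_1$, $\theta_2$ and $\theta_1\theta_2$. Let $P$ and $Q$ be the matrices $[\chi_1,\chi_2,0,0]$ and $[0,0,\chi_3,\chi_3]$, rescaled to unit dual norm. They represent the main features and the weak feature. The noise direction is $N=[0,0,\chi_3,-\chi_3]$.

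The matrices $P^\circ=\phi(P)$ and $Q^\circ=\phi(Q)$ are multiples of $P$ and $Q$. In both families of norms,
$$\|xP+yQ\|_*=\|(x,y)\|_q,\qquad \|xP^\circ+yQ^\circ\|=\|(x,y)\|_p.$$

Using $\mathbf e_\theta=\frac14(\mathbf 1+\theta_1\chi_1+\theta_2\chi_2+\theta_1\theta_2\chi_3)$, the mean of $Z_a$ over the active pairs is
$$g^*=\tfrac1{16}[\chi_1,\chi_2,2\delta\chi_3,2\delta\chi_3]=:\gamma_0(P+\rho Q).$$
Here $1/6\le\gamma_0\le1/2$ and $\delta\le\rho\le2\delta$. In the entry-wise case, $\gamma_0=8^{1/q}/16$ and $\rho=2\delta$. Direct evaluation gives
$$
\begin{aligned}
\langle Z_a,P^\circ\rangle&=\gamma_0,&\langle Z_a,Q^\circ\rangle&=\gamma_0\rho&&\text{for active }a,\\
\langle Z_a,P^\circ\rangle&\ge2\gamma_0,&\langle Z_a,Q^\circ\rangle&=0&&\text{otherwise}.
\end{aligned}\tag{8}
$$
The bound $\gamma\le\|g^*\|_*$ and the classifier $P^\circ+\rho^{q-1}Q^\circ$ now show that
$$\gamma=\gamma_0(1+\rho^q)^{1/q}.\tag{9}$$

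### C.3 Noise suppresses the weak feature

By (6), the signals of regular epochs have the form $X=\sum_a\lambda_aZ_a$ with $\lambda_a\ge0$ and $|\sum_a\lambda_a-1|\le\varepsilon$. Call such a signal *near-optimal* if $\|X\|_*\le\gamma_0+2\sqrt\varepsilon$. For a small constant $\varsigma$, call it *good* if it is near-optimal and
$$\langle P,\phi(X)\rangle\ge1-\varsigma,\qquad \langle Q,\phi(X)\rangle\ge(1-\varsigma)\rho^{q-1}.$$

**Lemma C.2.** For signals of this form:

1. We always have $\langle Q,\phi(X)\rangle\le C\rho^{q-1}$.
2. If $X$ is near-optimal, then $\langle Q,\phi(X)\rangle\le(1+o(1))\rho^{q-1}$.
3. If $\varsigma$ and $\varepsilon$ are small, any two good signals satisfy
$$|\langle N,X'-X\rangle|\le C\delta+\big(C\sqrt\varsigma+o(1)\big)\|X'-X\|_*.$$

*Proof.* By (8), $\|X\|_*\ge\langle X,P^\circ\rangle\ge(1-\varepsilon)\gamma_0$. The last two columns of $X$ are $\delta\alpha+\nu$ and $\delta\alpha-\nu$, for vectors $\alpha,\nu\in\mathbb R^4$ with $\|\alpha\|_1\le(1+\varepsilon)/2$.

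*Entry-wise norms.* The map $\phi$ applies $J(x)=\operatorname{sign}(x)|x|^{q-1}$ to the entries of $X/\|X\|_*$. Since $1\le q<2$, concavity and subadditivity give
$$|J(x+y)+J(x-y)|\le\begin{cases}2|x|^{q-1}&\text{always},\\2^{q-1}|x|^{q-1}&\text{if }|y|\ge|x|.\end{cases}$$
By Hölder's inequality over the four rows,
$$\langle Q,\phi(X)\rangle\le2\cdot8^{-1/q}\cdot4^{2-q}\left(\frac{\delta\|\alpha\|_1}{\|X\|_*}\right)^{q-1}\le(1+o(1))\rho^{q-1}.$$
This proves parts 1 and 2.

If some row has $|\nu_\theta|\ge\delta|\alpha_\theta|$, the factor $4^{2-q}$ improves to $(7/2)^{2-q}$. For small $\varsigma$, this contradicts goodness. A good signal therefore has $|\langle N,X\rangle|\le C\delta$, which proves part 3.

*Schatten norms.* Express the columns in the orthonormal basis $\chi_i/2$. Replace the last two columns by their sum and their difference, each divided by $\sqrt2$. Then $X$ is a $3\times4$ matrix, and in terms of matrix units
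$$P=2^{-1/q}(E_{11}+E_{22}),\qquad Q=E_{33},\qquad N=\sqrt8\,E_{34}.$$
The third column $v$ of $X$ has $|v|\le C\delta$. By (8), $0\le v_3\le(1+\varepsilon)\gamma_0\rho$.

Put $\Delta=\phi(X)$. The SVD and Hölder's inequality give
$$|\Delta y|\le\big(|Xy|/\|X\|_*\big)^{q-1}|y|^{2-q},\qquad \ker X\subseteq\ker\Delta.\tag{10}$$
Taking $y=\mathbf e_3$ proves part 1. We next prove part 2, together with the following claim.

> For good $X$ there are vectors $f$ and $y$, within $C\sqrt\varsigma+o(1)$ of $\mathbf e_3\in\mathbb R^3$ and $\mathbf e_4\in\mathbb R^4$, such that $|f^\top X|\le C\delta$ and $|Xy|\le C\delta$.

Let $p=\infty$. Part 2 is trivial. Goodness gives $\Delta_{11},\Delta_{22},\Delta_{33}\ge1-2\varsigma$, so $\Delta$ is within $C\sqrt\varsigma$ of $[I_3,0]$. By (10), a unit vector $y\in\ker X$ of suitable sign is within $C\sqrt\varsigma$ of $\mathbf e_4$. Take $f=\Delta\mathbf e_3$. Since $\Delta^\top X$ is symmetric, $f^\top X=v^\top\Delta$, which has norm at most $C\delta$.

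Let $p<\infty$. By strict convexity and compactness, a near-optimal $X$ equals $\gamma_0P+o(1)$. Its first two columns are thus well conditioned, and they have a unit normal $f=\mathbf e_3+o(1)$. Subtracting vectors supported on the first two coordinates, we obtain $y_3=\mathbf e_3+O(\delta)$ and $y_4=\mathbf e_4+o(1)$ with
$$Xy_3=\omega_3f,\qquad Xy_4=\omega_4f,\qquad f^\top X=(0,0,\omega_3,\omega_4).$$
Here $|\omega_3|=|f^\top v|\le(1+o(1))\gamma_0\rho$. Since $q<2$, (10) gives
$$\Delta_{33}\le|\Delta y_3|+C\delta\le(1+o(1))\rho^{q-1},$$
which is part 2.

If $\omega_4\ne0$, then $\Delta y_3=\Delta(\omega_3y_4/\omega_4)$. A second use of (10) gives
$$\Delta_{33}\le\big(2|\omega_3/\omega_4|^{2-q}+o(1)\big)\rho^{q-1}.$$
Goodness forces $|\omega_4|\le C|\omega_3|\le C\delta$. The claim follows with $y=y_4$.

For part 3, take $y$ from $X$ and $f'$ from $X'$. Then $|f'^\top(X'-X)y|\le C\delta$. Replacing $f'$ and $y$ by $\mathbf e_3$ and $\mathbf e_4$ gives the stated bound. ∎

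### C.4 Proof of Theorem 4.3

**Step 1: Most epochs are close to equilibrium.** Summing the first entry of (4) gives
$$\operatorname{mar}(W_T)\ge\sum_{j\text{ regular}}h_j\|g_j\|_*-C\varepsilon S-C\Lambda.$$
On the other hand, $\operatorname{mar}(W_T)\le\langle g^*,W_T\rangle\le\gamma_0\langle P,W_T\rangle+\varepsilon S$. Admissibility gives $\Lambda\le\varepsilon S$. Hence, for every order of the batches,
$$\sum_{j\text{ regular}}\ \sum_{t\text{ in epoch }j}\eta_t\Big[\big(\|g_j\|_*-\gamma_0\big)+\gamma_0\big(1-\langle P,\Delta_t\rangle\big)\Big]\le C\varepsilon S.\tag{11}$$
Both terms in the bracket are nonnegative. In particular,
$$\|W_T\|\ge\langle P,W_T\rangle\ge(1-C\varepsilon)S.\tag{12}$$

Call a regular epoch:

- *settled* if $\|g_j\|_*\le\gamma_0+\sqrt\varepsilon$ and $nG_j\le\varepsilon$;
- *aligned* if $\sum_{t\text{ in epoch }j}\eta_t(1-\langle P,\Delta_t\rangle)\le\sqrt\varepsilon\,h_j$;
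- *long* if $h_j\ge mS/(2T)$.

Call a step *exceptional* if its epoch is irregular, unsettled or unaligned, or if $\langle P,\Delta_t\rangle<1-\sqrt\varepsilon$. By (5), the condition $nG_j\le\varepsilon$ can fail only while $S_{jm}\le C(\Lambda+\log(1/\varepsilon))$. Together with (11) and Markov's inequality, this shows that the exceptional steps have length at most $C\sqrt\varepsilon S$. The long settled epochs therefore have length at least $S/4$.

In a settled epoch, every $X_t$ is near-optimal by (6). By (8), the inactive pairs have total snapshot weight at most $6\sqrt\varepsilon$.

**Step 2: One hard sample moves the signal in the noise direction.** Condition on the history before a long settled epoch $j$. Fix a position $i$ with $m/4\le i-l+1$ and $i\le m/2$. There are at least $m/16$ such positions. Let $t=jm+i$, and call the steps $t-l+1,\dots,t$ the *window*.

Let $\mathcal F$ reveal the batches at positions $1,\dots,i-l$. The batch at position 0 stays hidden, because its correction is zero. With $\lambda_a=\lambda_a(\widetilde W_j)$,
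$$X_t=X^0+\frac m\tau\sum_{s\text{ in window}}\beta^{t-s}\sum_{a:\text{ sample of }a\in\mathcal B_s}\lambda_a\left(\frac{w_a(W_s)}{w_a(\widetilde W_j)}-1\right)Z_a,\tag{13}$$
where $X^0=\beta^lM_{t-l}/G_j+(1-\beta^l)g_j$ is determined by $\mathcal F$.

Put $\zeta=lh_j/\tau$. By (7), $\zeta\ge\delta/(32c_1)$. Each easy sample has weight at most $30\sqrt\varepsilon/n$, and each ratio in (13) is $1+O(h_j)$. The easy samples therefore contribute $O(\sqrt\varepsilon\,\zeta)$ in total.

Fix a hard type of largest weight, and call it *heavy*. Each of its copies has weight between $1/(2H)$ and $8/H$. At most $48\sqrt\varepsilon/H$ of this lies on the copy's inactive pair.

Suppose the epoch is aligned and a heavy sample occurs at a window step $s$. The earlier steps of the epoch have length $L\ge h_j/4$. The matrix $Y=(W_s-\widetilde W_j)/L$ satisfies $\|Y\|\le1$ and $\langle P,Y\rangle\ge1-4\sqrt\varepsilon$.

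Any matrix in the unit ball with $\langle P,\cdot\rangle=1$ agrees with $P^\circ$ in its first two columns. By compactness, $Y$ does so up to $o(1)$. For a hard sample, the last two columns contribute at most $\sigma$ to $|\langle Z_a,Y\rangle|$. Hence all its pairs satisfy
$$\langle Z_a,Y\rangle\ge\gamma_0-\sigma-o(1)\ge1/10.$$
By Lemma A.1(1) and $nG_j\le\varepsilon$, their ratios in (13) are at most $1-ch_j$.

The value $\langle N,Z_a\rangle$ is $\pm\sigma$ on the sample's two active pairs, with the same sign, and is zero on its third pair. By (7), the sample's contribution $K$ to (13) satisfies
$$|\langle N,K\rangle|\ge c\zeta,\qquad \|K\|_*\le C\zeta.\tag{14}$$

**Step 3: A constant fraction of the steps is affected.** Let $A_0$ be the event that the window contains no hard sample. Let $A_1$ be the event that it contains exactly one, and that this sample is heavy. Call step $t$ *spoiled* if $X_t$ is not good or the epoch is not aligned.

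Given $\mathcal F$, suppose that each of $A_0$ and $A_1$ contained an unspoiled outcome. The two good signals would differ by $K+O(\sqrt\varepsilon\,\zeta)$. Lemma C.2(3) and (14) would then give
$$c\zeta\le\big(Cc_1+C\sqrt\varsigma+o(1)\big)\zeta.$$
We choose $c_1$ and $\varsigma$ small, and then $\varepsilon\le\varsigma^2$ small, so that this is false. Thus step $t$ is spoiled on all of $A_0$ or on all of $A_1$.

Given $\mathcal F$, the window is a uniform subset of the $(m-i+l)b\ge n/2$ hidden samples. It makes up a fraction $\pi$ of them, with $l/m\le\pi\le\min\{1/2,\,2l/m\}$.

Place the hidden hard samples one at a time. Since $H\le n/8$, each lands in the window with conditional probability at most $4\pi/3$. If $H'$ heavy samples are hidden, (7) gives
$$\mathbb P(A_0\mid\mathcal F)\ge(1-4\pi/3)^H\ge c,\qquad \mathbb P(A_1\mid\mathcal F)\ge H'\pi(1-4\pi/3)^H\ge cH'/H.$$
Given the history before the epoch, $\mathbb EH'\ge H/16$. So step $t$ is spoiled with conditional probability at least $c$.

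Whether an epoch is long and settled is known at its start, and each of its steps has size at least $h_j/(2m)$. Summing over positions and epochs, the spoiled steps have expected length at least $c_2S$, for an absolute constant $c_2>0$.

Let $\Xi$ be the length of the steps in settled epochs with $\langle Q,\Delta_t\rangle<(1-\varsigma)\rho^{q-1}$. Every spoiled step is exceptional or is counted in $\Xi$. Hence $\mathbb E\Xi\ge c_2S/2$. Since $\Xi\le S$, we have $\Xi\ge c_2S/4$ with probability at least $c_2/4$.

**Step 4: From the weak feature to the margin.** On that event, parts 1 and 2 of Lemma C.2 give
$$\langle Q,W_T\rangle\le\big(1-\varsigma c_2/4+o(1)\big)\rho^{q-1}S+C(1+B).$$
Since $\delta^q\ge1/S$, we have $\rho^{q-1}S\ge\sqrt S\ge\sqrt{C_p}\,\Lambda$. The last term is therefore negligible for large $C_p$.

Put $(x,y)=(\langle P,W_T\rangle,\langle Q,W_T\rangle)/\|W_T\|$. By (12), $y\le(1-c_3)\rho^{q-1}$ with $c_3=\varsigma c_2/8$. Also $\|(x,y)\|_p\le1$, and
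$$\operatorname{mar}(W_T)/\|W_T\|\le\langle g^*,W_T\rangle/\|W_T\|=\gamma_0(x+\rho y).$$

If $p=\infty$, then (9) gives $\operatorname{gap}(W_T)\ge c_3\gamma_0\rho$.

If $p<\infty$, then $x\le1-|y|^p/p$. The function $\rho y-|y|^p/p$ increases strictly up to its maximum $\rho^q/q$, attained at $y=\rho^{q-1}$. By scaling, $x+\rho y\le1+(1/q-c)\rho^q$. By (9), $\gamma\ge\gamma_0(1+\rho^q/q-\rho^{2q})$.

In both cases $\operatorname{gap}(W_T)\ge c\rho^q\ge c\delta^q$. ∎

## Appendix D. Proof in Section 4.3

### D.1 Proof of Proposition 4.5

Consider one step from $W$. Put $g=g(W)$, $\Delta=\phi(g)$ and $q'=\min\{q,2\}$, and define
$$\alpha_a=\langle Z_a-g,\Delta\rangle,\qquad v^2=\sum_a\lambda_a\alpha_a^2.$$
For $0<s\le1/4$, the matrix $g'=\sum_a\lambda_a(1-s\alpha_a)Z_a$ is a convex combination of the $Z_a$. It satisfies $\langle g'-g,\Delta\rangle=-sv^2$ and $\|g'-g\|_*\le2sv$. Fact 1 gives
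$$\gamma\le\|g'\|_*\le\|g\|_*-sv^2+C(sv)^{q'}.\tag{15}$$
If $p>2$, Young's inequality yields $\|g\|_*\ge\gamma+sv^2/2-Cs^{p/(p-2)}$. If $q'=2$ and $s$ is small, the same holds without the last term.

At any point $W'$ of the step, Lemma A.1(1) shows that $\lambda_a(W')$ equals $\lambda_a\big(1+O(\eta|\alpha_a|+\eta\varpi)\big)$ times a common bounded factor. Here $\varpi=\varpi(W)$. Since $\sum_a\lambda_a\alpha_a=0$,
$$\langle g(W'),\Delta\rangle\ge\|g\|_*-C\eta(v^2+\varpi).$$
Taking $s=2C\eta$, this is at least $\gamma'-C\eta\varpi$. Here $\gamma'=\gamma-C\eta^{p/(p-2)}$ if $p>2$, and $\gamma'=\gamma$ otherwise.

Since $\mu(W')\ge1+\varpi/2$, each step increases $\Psi$ by at least $\gamma'\eta$ when $\eta$ is small. Thus $\operatorname{mar}(W_T)\ge\gamma'\eta T-3\Lambda_0$, while $\|W_T\|\le\eta T$. This gives the claim when $\gamma'\eta T\ge3\Lambda_0$. Otherwise it follows from $\operatorname{gap}\le4$. ∎

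### D.2 Proof of Theorem 4.6

Here $Z_\pm=(\mathbf e_1-\mathbf e_2)(1,2\pm1,2\mp1)/5$. No entry vanishes on the segment between $Z_+$ and $Z_-$, so the dual norm is smooth there. Hence (15) holds with $q'=2$, and the previous proof gives the full-batch rate.

For the lower bound, use the regular epochs of Appendix C. Put $\bar Z=(Z_++Z_-)/2$ and $U=\phi(\bar Z)$. By symmetry, $\gamma=\|\bar Z\|_*$. Lemma C.1 applies and gives
$$\operatorname{gap}(W_T)\ge c/S.\tag{16}$$
From here on, constants may depend on $n$, $\beta$ and $B$.

By (6), in a regular epoch $X_t$ is a positive multiple of $(\mathbf e_1-\mathbf e_2)(1,2+z_t,2-z_t)$. Here $z_t\in[-1,1]$ is the weight of $Z_+$ minus the weight of $Z_-$, divided by their sum.

The functional $F(W)=W_{12}+W_{13}-2^qW_{11}$ vanishes at $U$. Up to a positive factor that is bounded below,
$$F(\Delta_t)=(2+z_t)^{q-1}+(2-z_t)^{q-1}-2^q.$$
This has the sign of $q-2$ and magnitude at least $cz_t^2$.

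Consider the second step $t=jm+1$ of a regular epoch with $nG_j\le\varepsilon$. The first step does not depend on its batch, and it increases both margins by at least $ch_j$. It therefore reduces every $w_a$ by a relative amount at least $ch_j$.

The batch $\mathcal B_t$ contains the sample of class 2 with probability $1/m$. Replacing a sample of class 1 by this sample raises the weight of $Z_+$ in $X_t$ and lowers that of $Z_-$. The difference of the two weights changes by at least $ch_j$. In one of the two cases, $|z_t|\ge ch_j$. Given the history before the epoch, we therefore have $\mathbb Ez_t^2\ge ch_j^2$.

By (5), these epochs have length at least $S/2$, and there are at most $T$ of them. Hence
$$\mathbb E|F(W_T)|\ge cS^3/T^2-C.$$

For $Y$ of unit norm, $1-\langle\bar Z,Y\rangle/\gamma$ is the Bregman divergence of $\frac1p\|\cdot\|^p$ between $Y$ and $U$. All entries of $U$ are nonzero, so this divergence is at least $c\|Y-U\|^2$. Thus $\operatorname{gap}(W_T)\ge cF(W_T)^2/S^2$.

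If $S^3/T^2$ exceeds a large constant, Jensen's inequality and (16) give
$$\mathbb E\operatorname{gap}(W_T)\ge c\max\{(S/T)^4,\ 1/S\}\ge cT^{-4/5}.$$
Otherwise (16) alone gives $cT^{-2/3}$. ∎

## Appendix E. Proof in Section 4.4

Continue the run to the end of the epoch containing step $T$, and apply Lemma A.2 as in Appendix C, with $B=0$. By (5), there is $t_0\le C\Lambda_0/\eta$ after which all epochs are regular and $\Psi(W_t)\ge0$. We may assume that $\eta T$ is a large multiple of $\Lambda_0$, so that $T>t_0$ and $\|W_T\|\ge\eta T/4$.

For $t\ge t_0$, (6) gives $W_{t+1}=W_t+\alpha_tg_t'$ with $\alpha_t\in[\eta/2,\eta/\gamma]$. Here $g_t'$ is a convex combination of the $Z_a$, with weights at most
$$C\lambda_a(W_t)\le C\exp\big(\operatorname{mar}(W_t)-\langle Z_a,W_t\rangle\big).$$
There are at most $n^2$ pairs, so $\langle g_t',W_t\rangle\le\operatorname{mar}(W_t)+C\log n$.

Let $U$ be the point of least norm in the convex hull of the $Z_a$. Then $\|U\|=\gamma$ and $\langle g_t'-U,U\rangle\ge0$. Define
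$$F_t=\langle U,W_t\rangle-\operatorname{mar}(W_t)\ge0,\qquad Y_t=W_t-\Big(\sum_{t_0\le s<t}\alpha_s\Big)U.$$
For $t_0\le s\le t$,
$$\langle g_t'-U,Y_t-Y_s\rangle\le\langle g_t'-U,W_t-W_s\rangle\le F_s-F_t+C\log n.$$
Expanding squares gives, with $K=C\log n$,
$$0\le\|Y_{T+1}-Y_s\|^2\le2\sum_{t=s}^T\alpha_t(F_s-F_t+K).\tag{17}$$

We now use the suffix-averaging argument of Shamir and Zhang (2013). Let $A_s=\sum_{t=s}^T\alpha_t$ and $\bar F_s=A_s^{-1}\sum_{t=s}^T\alpha_tF_t$. By (17), $\bar F_s\le F_s+K$, and hence $\bar F_{s+1}\le\bar F_s+K\alpha_s/A_{s+1}$. Since $F_{t_0}\le C\Lambda_0$, summation gives
$$F_T=\bar F_T\le C\Lambda_0\log T.$$

Taking $s=t_0$ in (17) also shows that the component of $W_T$ orthogonal to $U$ has squared norm at most $C\Lambda_0\eta T$. Since $\langle U,W_T\rangle\ge0$ and $\|W_T\|\ge\eta T/4$, we get $\gamma\|W_T\|-\langle U,W_T\rangle\le C\Lambda_0$. Adding $F_T$ and dividing by $\|W_T\|$ proves Proposition 4.7. ∎
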